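# On Time-Variant Encoding and the Decoding Delay of DVR-Based Linear Network Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a given linear network code over a discrete valuation ring (DVR), Sun and Li determined the optimal decoding delay and showed that time-variant decoding cannot lower it. We ask how much can be gained when the encoding is also free. Consider multicast at rate $\omega$, and suppose that the places where a code delays data to break cycles do not change with time. If any code, linear or not, has decoding delay $\delta$, then every DVR whose residue field has more elements than there are receivers admits a causal code with delay $\omega\delta$. For all $\omega\ge3$ and $\delta\ge1$ this bound is exact: on some network, a vector linear code with two-bit symbols has delay $\delta$, while every causal code over every DVR needs delay $\omega\delta$. On another network, a binary linear code of period two has delay $\delta$, while every causal DVR-based code needs at least $\omega\delta-1$. These networks are exponentially large, but a gap linear in $\omega$ already occurs with two receivers and $O(\omega)$ channels. For fixed $\omega\ge3$ and $\delta\ge1$, it is NP-hard to tell whether the best DVR-based code has delay at most $\delta$ or at least $\omega\delta$.

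## 1 Introduction

On an acyclic multicast network, linear network coding (LNC) over a large field attains the maxflow bound one message at a time [2, 3]. Its decoding delay is zero, so no other kind of code improves on it in rate or in delay.

On a network with cycles, data must be delayed somewhere around each cycle, and successive messages become mixed. Convolutional network coding (CNC) handles this by taking rational power series as coding coefficients [3, 4]. Li and Sun [5] replaced the ring of these series by an arbitrary discrete valuation ring (DVR), whose uniformizer acts as the unit delay. DVR-based LNC again attains the maxflow bound, but a receiver may have to wait before it can decode.

Sun and Li [1] determined this wait for a given code. It is the largest valuation of an invariant factor of the received submodule. They also proved that a time-variant decoder does no better than a time-invariant one, extending work of Guo, Cai and Sun [6] on CNC. Any further improvement has to come from the encoders, which raises three questions:

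- Does time variance help at the encoders, although it does not at the decoder?
- How far can the best DVR-based code be from the best code of any kind, when the DVR may be chosen to suit the network?
- Can the delay of the best DVR-based code be computed from the network?

The closest earlier work concerns throughput under deadlines. Erez, Effros and Ho [7] showed that scalar linear codes are not optimal for multicast with deadlines, and transformed that problem into a non-multicast problem on an extended network. Wang and Chen [8] showed that coding raises delay-constrained throughput even for a single unicast. Chen, Tian and Wang [9] gave an algebraic treatment of the interference that deadlines induce. Our lower bounds exploit the same kind of interference. Without deadlines, vector linear codes solve some non-multicast networks that scalar linear codes do not [10, 11]. For multicast they can reduce the alphabet size [12, 13], an advantage that disappears when the field is unrestricted. To our knowledge, the worst-case loss in decoding delay at a fixed rate has not been determined before, even for CNC.

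This paper determines that loss for every rate $\omega\ge3$. We compare DVR-based LNC with all codes that share its form of causality, namely a fixed set of delayed channel pairs meeting every cycle. Theorem 4 in Section 2 shows that if such a code has delay $\delta$, then delay $\omega\delta$ is attainable over every DVR with a large enough residue field. Section 3 gives a small network on which time-variant encoding gains a factor linear in $\omega$. It also shows that Theorem 4 needs the set of delayed pairs to be fixed.

The main result is Theorem 5 in Section 4. For $\omega\ge3$ and $\delta\ge1$, the bound $\omega\delta$ cannot be lowered, whichever DVR is used. Against binary linear codes of period two it can be lowered by at most one. Corollary 10 derives NP-hardness from the same construction. The lower bounds hold in particular for CNC over every field and for $p$-adic codes.

## 2 Upper Bound on Decoding Delay of DVR-Based LNC

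A network is a finite directed multigraph without loops, whose edges are channels of unit capacity. The source has no incoming channels and has $\omega$ outgoing *source channels*. There are $N$ receivers. A pair $(d,e)$ of channels is *adjacent* when $d$ ends where $e$ begins. Paths and cycles are sequences of distinct channels in which consecutive ones are adjacent.

A *delay pattern* is a set $\Pi$ of adjacent pairs that contains a pair from every cycle. Put $\tau(d,e)=1$ for $(d,e)\in\Pi$ and $\tau(d,e)=0$ otherwise.

**Definition 1.** Let $\mathcal A$ be a finite alphabet with at least two symbols. In a *code* with delay pattern $\Pi$, the source channels carry the entries of an arbitrary message $m_t\in\mathcal A^\omega$ at each time $t\ge0$. The symbol on any other channel $e$ at time $t$ is a function of the symbols on the channels $d$ with $(d,e)$ adjacent, at times up to $t-\tau(d,e)$. This function may be nonlinear and may depend on $t$. The code has *decoding delay* $\delta$ if, for every $t$, every receiver can determine $m_t$ from the symbols it receives up to time $t+\delta$.

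Let $\mathbb D$ be a DVR with uniformizer $z$. Its valuation $\nu$ extends to its fraction field, with $\nu(0)=\infty$. The valuation of a vector or matrix is the least valuation of an entry.

Following [1, 5], a $\mathbb D$-LNC assigns a coefficient $k_{d,e}\in\mathbb D$ to every adjacent pair. It has delay pattern $\Pi$ if $z\mid k_{d,e}$ for all $(d,e)\in\Pi$, and it is *causal* if it has some delay pattern. A causal $\mathbb D$-LNC has unique coding vectors $\mathbf f_e\in\mathbb D^\omega$. They form the standard basis on the source channels and satisfy $\mathbf f_e=\sum_d k_{d,e}\mathbf f_d$ elsewhere. When the source sends the row vector $\mathbf m$, channel $e$ carries $\mathbf m\mathbf f_e$.

Let $\mathbf F$ be a matrix whose columns are coding vectors. It is *decodable with delay* $\delta$ if $\mathbf F\mathbf A=z^\delta\mathbf I$ for some matrix $\mathbf A$ over $\mathbb D$. A $\mathbb D$-LNC has decoding delay $\delta$ if this holds for $[\mathbf f_e]_{e\in In(v)}$ at every receiver $v$, where $In(v)$ is the set of channels entering $v$. When the residue field is finite, expansion in powers of $z$ turns such an LNC into a code in the sense of Definition 1, with the same pattern and delay [1, Sections 3 and 4].

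**Lemma 2.** *Let $\mathbf F$ be decodable with delay $\delta$.*

(a) *Every row vector $\mathbf m$ over the fraction field satisfies $\nu(\mathbf m\mathbf F)\le\nu(\mathbf m)+\delta$.*

(b) *If $\mathbf F$ is square, its least decoding delay is $\lambda=-\nu(\mathbf F^{-1})$, and $\lambda\le\nu(\det\mathbf F)\le\omega\lambda$.*

*Proof.* Part (a) follows from $\mathbf m\mathbf F\mathbf A=z^\delta\mathbf m$. In part (b), the only candidate for $\mathbf A$ is $z^\delta\mathbf F^{-1}$, which gives the formula for $\lambda$. The first inequality holds because the adjugate of $\mathbf F$ has entries in $\mathbb D$. The second follows by taking determinants in $\mathbf F\mathbf A=z^\lambda\mathbf I$. ∎

The upper bound combines two standard tools: the time-expanded network [14] and the determinant method of [3, 15].

**Lemma 3.** *Suppose that a code with delay pattern $\Pi$ has decoding delay $\delta$. Then every receiver $v$ is reached from the source by $\omega$ edge-disjoint paths that together contain at most $\omega\delta$ pairs of $\Pi$.*

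*Proof.* Fix $T\ge1$. Form a digraph with a vertex $(e,t)$ for every channel $e$ and every time $0\le t<T+\delta$. Draw an arc from $(d,t')$ to $(e,t)$ whenever $(d,e)$ is adjacent and $t'\le t-\tau(d,e)$. Call $(e,t)$ *initial* if $e$ is a source channel. For each $0\le t<T$, add $\omega$ *terminal* vertices at time $t+\delta$, which carry the decoded entries of $m_t$. Each of them has an arc from every $(e,t')$ with $e\in In(v)$ and $t'\le t+\delta$.

This digraph is acyclic, and the symbol at each non-initial vertex is a function of the symbols at its in-neighbours. If a vertex set meets all paths from initial to terminal vertices, its symbols therefore determine $m_0,\dots,m_{T-1}$. Such a set has at least $\omega T$ elements. By Menger's theorem there are $\omega T$ vertex-disjoint paths from initial vertices, one to each terminal vertex.

Their end times sum to $\omega\sum_{t<T}(t+\delta)$. Their start times sum to at least $\omega\sum_{t<T}t$, since there are only $\omega$ initial vertices per time. Time never decreases along a path, and it increases at each pair of $\Pi$. So the paths traverse pairs of $\Pi$ at most $\omega T\delta$ times in total.

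Now regard the channels as vertices of capacity one, and the adjacent pairs as arcs of cost $\tau$. Forget the time coordinate and give each path the weight $1/(T+\delta)$. The result is a feasible flow from the source channels to $In(v)$, of value $\omega T/(T+\delta)$ and cost at most $\omega\delta$. Letting $T\to\infty$, compactness gives a flow of value $\omega$ and cost at most $\omega\delta$. By the integrality of minimum-cost flows, it can be taken integral. Discarding its cycles leaves the required paths. ∎

**Theorem 4.** *Suppose that a code with delay pattern $\Pi$ has decoding delay $\delta$. If the residue field of $\mathbb D$ has more than $N$ elements, then some $\mathbb D$-LNC with delay pattern $\Pi$ has decoding delay $\omega\delta$.*

*Proof.* Put $k_{d,e}=z^{\tau(d,e)}\xi_{d,e}$ with indeterminates $\xi_{d,e}$. Let $\mathbf K=[k_{d,e}]$, with zeros at non-adjacent pairs. For any values of the indeterminates in $\mathbb D$, the matrix $\mathbf K$ is nilpotent modulo $z$, so $\det(\mathbf I-\mathbf K)$ is a unit.

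Let $\mathbf H$ be the 0–1 matrix whose $\omega$ rows select the source channels. Let $\mathbf G_v$ be the 0–1 matrix whose $\omega$ columns select the last channels of the paths of Lemma 3. The coding vectors of these last channels form the matrix $\mathbf F_v=\mathbf H(\mathbf I-\mathbf K)^{-1}\mathbf G_v$. The polynomial

$$
Q_v=\det\begin{bmatrix}\mathbf I-\mathbf K&\mathbf G_v\\-\mathbf H&\mathbf 0\end{bmatrix}=\det(\mathbf I-\mathbf K)\,\det\mathbf F_v
$$

has degree at most one in each indeterminate.

Setting $\xi_{d,e}=1$ along the paths to $v$ and $\xi_{d,e}=0$ elsewhere gives $Q_v$ a value of valuation at most $\omega\delta$. Hence $Q_v=z^{\gamma_v}R_v$, where $\gamma_v\le\omega\delta$ and $R_v$ is a polynomial over $\mathbb D$ that is nonzero modulo $z$.

The reduction of $\prod_vR_v$ is nonzero and has degree at most $N$ in each indeterminate. It is therefore nonzero at some point over the residue field. At a lift of this point to $\mathbb D$, we have $\nu(\det\mathbf F_v)=\gamma_v\le\omega\delta$ for every $v$. By Lemma 2(b), each $\mathbf F_v$ is decodable with delay $\omega\delta$. ∎

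## 3 Time-Variant Encoding on Two Small Networks

From now on we describe a network by listing *signals*, their *parents*, and the signals that each receiver *reads*. A signal $y$ is a channel from a node $y^-$ to a node $y^+$. These nodes are all distinct, except that $y^-$ is the source for the $\omega$ source signals. For each parent $y'$ of $y$, a connecting channel runs from $y'^+$ to $y^-$. A receiver is a further node, with a connecting channel from $y^+$ for each signal $y$ that it reads.

In a $\mathbb D$-LNC we identify a signal with the data unit it carries. Every non-source signal then satisfies

$$
y=\sum_{y'\text{ parent of }y}k(y',y)\,y', \tag{1}
$$

where $k(y',y)\in\mathbb D$ is a product of two coding coefficients. If $y$ and $y'$ are parents of each other, causality gives

$$
z\mid k(y,y')\,k(y',y). \tag{2}
$$

A receiver obtains multiples of the signals it reads. So if it can decode with delay $\delta$, the matrix of coding vectors of those signals is decodable with delay $\delta$.

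When we specify a code, connecting channels simply copy. We write $y(t)$ for the symbol on $y$ at time $t$, with $y(t)=0$ for $t<0$. A *binary linear code of period two* has alphabet $\mathbb F_2$, and each $y(t)$ is a sum of parent symbols from times $t$ and $t-1$, selected according to the parity of $t$.

**Example 1.** For $\omega=2n+1$ with $n\ge1$, there is a network with two receivers and $O(\omega)$ channels on which a binary linear code of period two has delay 2, while every causal $\mathbb D$-LNC needs delay at least $n/2$.

There are two lanes, indexed by $\sigma\in\{0,1\}$. Each has its own source signals $x_1,\dots,x_n$ and its own signals $a_i,b_i$ for $1\le i\le n$. The remaining source signal $u=b_0$ is shared. The parents of $a_i$ are $b_{i-1}$ and $b_i$. The parents of $b_i$ are $a_i$ and $x_i$. Receiver $v$ reads all the $x_i$ and both signals $b_n$. Receiver $v'$ reads $u$ and all the $a_i$.

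In lane $\sigma$, let $\theta(t)=1$ if $t\equiv\sigma\pmod 2$ and $\theta(t)=0$ otherwise. Encode by

$$
a_i(t)=b_i(t-1)+\theta(t)b_{i-1}(t),\qquad b_i(t)=x_i(t)+\theta(t)a_i(t).
$$

Every cycle is delayed at the step from $b_i$ to $a_i$. In the lane with $\theta(t)=1$,

$$
b_n(t)=u(t)+\sum_i\bigl(x_i(t)+x_i(t-1)\bigr),
$$

so $v$ decodes at once.

Consider $v'$. If $\theta(t+1)=0$, then $b_i(t)=a_i(t+1)$. Otherwise $b_i(t)=a_i(t+1)+b_{i-1}(t+1)$, and the last term is either $u(t+1)$ or $a_{i-1}(t+2)$. Thus $v'$ knows $b_i(t)$, and hence $x_i(t)$, by time $t+2$.

Now let a causal $\mathbb D$-LNC have delay $\Delta$. In each lane write $\alpha_i=k(b_{i-1},a_i)$, $\beta_i=k(a_i,b_i)$ and $\gamma_i=k(b_i,a_i)$. When $u=1$ and all other source signals vanish,

$$
b_n=\prod_i\frac{\alpha_i\beta_i}{1-\beta_i\gamma_i}.
$$

The denominators are units by (2). By Lemma 2(a) at $v$, some lane has $\sum_i\nu(\alpha_i\beta_i)\le\Delta$. Fix this lane.

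The $\omega$ signals read by $v'$ have independent coding vectors. Choose $\mathbf m$ over the fraction field so that $a_1=1$ in the fixed lane and the other signals read by $v'$ vanish. Lemma 2(a) gives $\nu(b_n)\ge\nu(\mathbf m)\ge-\Delta$. By (1), $\gamma_1b_1=1$ and $\gamma_ib_i=-\alpha_ib_{i-1}$ for $i\ge2$. Hence $\gamma_1\cdots\gamma_nb_n=\pm\alpha_2\cdots\alpha_n$, and so $\sum_i\nu(\gamma_i)\le\Delta+\sum_i\nu(\alpha_i)$. Together with (2), this yields

$$
n\le\sum_i\nu(\beta_i\gamma_i)\le\Delta+\sum_i\nu(\alpha_i\beta_i)\le2\Delta. \qquad ∎
$$

**Example 2.** If the delay pattern were allowed to change with time, no bound in terms of $\omega$, $\delta$ and $N$ could hold in Theorem 4.

Take two source signals $x,y$ and three lanes. Each lane has signals $h_0,\dots,h_n$, and consecutive ones are parents of each other. Also $x$ is a parent of $h_0$, and $y$ is a parent of $h_n$. For every two lanes, one receiver reads $y$ and their signals $h_n$, and another reads $x$ and their signals $h_0$. Thus $\omega=2$ and $N=6$.

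At even times, let the three lanes carry the bits $x(t)$, $x(t-1)$ and $x(t)+x(t-1)$ from $h_0$ to $h_n$. At odd times, let them carry the corresponding bits of $y$ in the opposite direction. No time slot has a cyclic dependence, and the decoding delay is 1.

In a causal $\mathbb D$-LNC, put $x=1$ and $y=0$. Downward induction on $i$, using (1) and (2), shows that $h_i$ is a unit multiple of $k(h_{i-1},h_i)h_{i-1}$ for $i\ge1$. So $\nu(h_n)$ is at least the total valuation of the forward coefficients of the lane. The symmetric statement holds for the backward coefficients. By (2), one of the two totals is at least $n/2$ in each lane, and two lanes have this in the same direction. By Lemma 2(a), the corresponding receiver needs delay at least $n/2$. ∎

## 4 Worst-Case Decoding Delay of DVR-Based LNC

**Theorem 5.** *Let $\omega\ge3$ and $\delta\ge1$.*

(a) *There is a network with $\omega$ source channels on which a time-invariant $\mathbb F_2$-linear code with alphabet $\mathbb F_2^2$ has decoding delay $\delta$, while no causal $\mathbb D$-LNC, over any DVR $\mathbb D$, has decoding delay less than $\omega\delta$.*

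(b) *There is a network with $\omega$ source channels on which a binary linear code of period two has decoding delay $\delta$, while no causal $\mathbb D$-LNC, over any DVR $\mathbb D$, has decoding delay less than $\omega\delta-1$.*

*Both codes of delay $\delta$ have a fixed delay pattern, as in Definition 1.*

The networks are trees built from two kinds of gadget. A *shuttle* forces one unit of delay. A *mixer* lets the intended code keep the source streams separate, but forces a $\mathbb D$-LNC either to incur further delay or to mix two streams. The intended code spreads the delays evenly over the $\omega$ streams. For a $\mathbb D$-LNC, mixing makes the delays accumulate in a single invariant factor along some branch of the tree.

A *bundle* is a list $B=(y_1,\dots,y_\omega)$ of signals, called its *wires*. A *gadget* attached to $B$ is a set of new signals whose parents lie in the gadget or in $B$. Some of the new signals are *outputs*. Each output is designated for one wire and has a *cost* of 0 or 1. Replacing that wire by the output gives a *child* of $B$.

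For a set $S$ of gadget signals, the *tap of $S$ for $y_i$* is an output for $y_i$ whose parents are the members of $S$ and the wires other than $y_i$. A code on a gadget is *faithful* if every output $o$ of cost $c$ for a wire $y$ satisfies $o(t)=y(t-c)$, for all $t$ and all streams on the wires.

Fix a causal $\mathbb D$-LNC and treat the wires as free inputs. By causality, the equations (1) inside a gadget have a unique solution

$$
g=\sum_{i=1}^{\omega}[g:y_i]\,y_i,\qquad [g:y_i]\in\mathbb D.
$$

For a fixed wire $y$, the *gains* $[g:y]$ themselves satisfy (1), with $[y:y]=1$ and $[y':y]=0$ for the other wires $y'$. An output $o$ for $y$ is *lossless* if $[o:y]$ is a unit, and *lossy* otherwise. If $o$ is the tap of $S$ for $y$, then

$$
\nu[o:y]\ge\min_{g\in S}\nu[g:y]. \tag{3}
$$

In particular, if the tap is lossless, then $[g:y]$ is a unit for some $g\in S$.

The first gadget is modelled on the Shuttle Network that appears in [1]. The *shuttle for a wire $y$* uses one other wire $y'$, chosen arbitrarily. It has a signal $h$ with parents $y,h'$ and a signal $h'$ with parents $y',h$. Its outputs are the tap of $\{h'\}$ for $y$, of cost 1, and the tap of $\{h\}$ for $y'$, of cost 0.

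**Lemma 6.** *In every causal $\mathbb D$-LNC, a shuttle has a lossy output. Over each of the alphabets $\mathbb F_2$ and $\mathbb F_2^2$, it has a faithful time-invariant linear code in which the step from $h$ to $h'$ is delayed.*

*Proof.* We have $[h':y]=k(h,h')[h:y]$ and $[h:y']=k(h',h)[h':y']$. By (2), one of these gains is not a unit, so one tap is lossy by (3).

For the code, put $h'(t)=y'(t)+h(t-1)$ and $h(t)=y(t)+h'(t)$. The two taps compute

$$
h'(t)-h'(t-1)-y'(t)=y(t-1),\qquad h(t)-h(t-1)-y(t)=y'(t). \qquad ∎
$$

A mixer is attached to an ordered triple $(p,w,x)$ of distinct wires. A *leak* is a lossless output $o$ for $p$, of cost 0, such that $[o:w]$ is a unit.

The first mixer borrows two ideas from non-multicast coding. Scalar codes can be made to encode truth assignments [10], and vector codes can share a channel between competing demands [11]. Let $\Phi$ be a *monotone* formula in conjunctive normal form: each clause is either *positive*, with no negated variable, or *negative*, with all variables negated. For every variable $j$, the *$\Phi$-mixer* has three signals:

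| signal | $a_j$ | $b_j$ | $o_j$ |
|---|---|---|---|
| parents | $w,\ x$ | $a_j,\ p$ | $b_j,\ x$ |

Its outputs, all of cost 0, are:

- each $o_j$, as an output for $p$;
- for each positive clause $C$, the tap of $\{a_j:j\in C\}$ for $w$;
- for each negative clause $C$, the tap of $\{b_j:j\in C\}$ for $x$.

Let $\Phi_0$ be the formula on three variables in which every pair of variables forms both a positive and a negative clause. It is unsatisfiable, because two of the variables must take the same value.

**Lemma 7.** *If $\Phi$ is unsatisfiable, then in every causal $\mathbb D$-LNC the $\Phi$-mixer has a lossy output or a leak. The $\Phi_0$-mixer has a faithful time-invariant $\mathbb F_2$-linear code with alphabet $\mathbb F_2^2$.*

*Proof.* Suppose that all outputs are lossless. Declare $j$ true when $[a_j:w]$ is a unit. By (3), all positive clauses are satisfied, so some negative clause has only true variables. Applying (3) to its tap gives a true variable $j$ for which $[b_j:x]=k(a_j,b_j)[a_j:x]$ is a unit. Also $[o_j:p]=k(b_j,o_j)[b_j:p]$ is a unit. Hence all three factors of

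$$
[o_j:w]=k(b_j,o_j)\,k(a_j,b_j)\,[a_j:w]
$$

are units, and $o_j$ is a leak.

For the code, let $\phi_1,\phi_2,\phi_3$ be the nonzero linear forms on $\mathbb F_2^2$. At each time put

$$
a_j=(\phi_j(w),\phi_j(x)),\qquad b_j=p+(0,\phi_j(x)),\qquad o_j=b_j+(0,\phi_j(x))=p.
$$

Any two of the forms determine their argument. So any two of the $a_j$ determine $w$, and any two of the $b_j$ together with $p$ determine $x$. ∎

With one-bit symbols, the same sharing would need buffering, and the buffering delays would add up along the tree. The second mixer confines buffering to two outputs. The lower bound will use these only to end a branch.

The *periodic mixer of length $L$* has four lanes, indexed by $(\sigma,r)\in\{0,1\}^2$. We call $\sigma$ the *phase* of the lane. Each lane is a sequence of $L$ cells, and each cell has five signals:

| signal | $g_1$ | $g_2$ | $g_3$ | $g_4$ | $g_5$ |
|---|---|---|---|---|---|
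| parents | $g_0,\ w,\ p$ | $g_1,\ p$ | $g_2,\ x$ | $g_3,\ p$ | $g_4,\ x$ |

Here $g_0$ stands for $x$ in the first cell, and otherwise for the signal $g_2$ of the preceding cell. The outputs of cost 0 are:

- in every cell, $g_5$ as an output for $p$, the tap of $\{g_1\}$ for $w$, and the tap of $\{g_3\}$ for $p$;
- for every two cells of opposite phases, the tap of their two signals $g_4$ for $x$.

For each phase there is also one output of cost 1. It is the tap for $x$ of the signals $g_2$ in the last cells of the two lanes of that phase.

**Lemma 8.** *In every causal $\mathbb D$-LNC, the periodic mixer of length $L$ has a lossy output of cost 0, or a leak, or an output $o$ for $x$ with $\nu[o:x]\ge L$. The mixer has a faithful binary linear code of period two.*

*Proof.* Suppose that all outputs of cost 0 are lossless and that there is no leak. In each cell write $k_i=k(g_i,g_{i+1})$. The table of parents gives

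$$
[g_3:p]=k_2[g_2:p],\qquad [g_4:x]=k_3[g_3:x],\qquad [g_5:p]=k_4[g_4:p],
$$

$$
[g_5:w]=k_4k_3k_2k_1[g_1:w],\qquad [g_2:x]=k_1k_0[g_0:x].
$$

By losslessness and (3), the elements $[g_1:w]$, $k_2$ and $k_4$ are units in every cell. Likewise, of any two cells of opposite phases, at least one has $k_3$ a unit. So there is a phase in which $k_3$ is a unit in all cells.

Since no $g_5$ is a leak, $z\mid k_1$ in every cell of that phase. Thus $\nu[g_2:x]\ge L$ in the last cells of both of its lanes. By (3), its output $o$ of cost 1 has $\nu[o:x]\ge L$.

For the code, call lane $(\sigma,r)$ *open* at time $t$ if $t\equiv\sigma\pmod2$, and *closed* otherwise. Write $p,w,x$ for the bits on the wires at time $t$, and put $x^*=x(t-r)$. Every cell of the lane carries the following bits.

| | $g_1$ | $g_2$ | $g_3$ | $g_4$ | $g_5$ |
|---|---|---|---|---|---|
| open | $w+x^*$ | $w+x^*+p$ | $w+x^*+p$ | $p$ | $p$ |
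| closed | $w$ | $p$ | $p+x$ | $p+x$ | $p$ |

Each entry is a sum of parent symbols. In particular, an open cell other than the first computes $g_1=g_0+p$.

Always $g_5=p$. The tap of $\{g_1\}$ recovers $w$ with the help of its parent $x$. The tap of $\{g_3\}$ recovers $p$ with the help of its parents $w$ and $x$. Of two cells of opposite phases one is closed, and it yields $x=g_4+p$. Finally, at each time $t\equiv\sigma\pmod 2$, the cost-1 output of phase $\sigma$ obtains $x(t)$ and $x(t-1)$ from its two lanes. It can therefore emit $x(t-1)$ at time $t$ and $x(t)$ at time $t+1$. ∎

The gadgets are assembled as follows. For Theorem 5(a), use $\Phi_0$-mixers and put $\varepsilon=0$. For Theorem 5(b), use periodic mixers of length $L$ and put $\varepsilon=1$. In both cases,

$$
L=\omega\delta-\varepsilon.
$$

**Algorithm 1.** Build a tree of bundles, in which each wire of each bundle has a *lag* in $\{0,\dots,\delta\}$.

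- The root, at depth 0, consists of the source signals, all with lag 0.
- To every bundle of depth less than $2\omega L$, attach a shuttle for each wire of lag less than $\delta$. Also attach a mixer to each triple $(p,w,x)$ of distinct wires in which $x$ has lag at most $\delta-\varepsilon$.
- Every output of these gadgets defines a child at the next depth. In the child, the output has the lag of the wire it replaces plus its own cost. The other lags are unchanged.
- Every bundle is read by a receiver of its own. ∎

One more lemma describes how decoding delay passes from a bundle to a child. Suppose that the matrix $\mathbf F_B$ of coding vectors of a bundle $B$ is nonsingular, and let $\rho_1,\dots,\rho_\omega$ be the rows of $\mathbf F_B^{-1}$. Put

$$
\lambda_i(B)=-\nu(\rho_i),\qquad \lambda(B)=\max_i\lambda_i(B),\qquad \mu(B)=\nu(\det\mathbf F_B).
$$

Each $\lambda_i(B)$ is nonnegative, because the product of $\rho_i$ with a column over $\mathbb D$ equals 1. Call the wire $y_i$ *critical* if $\lambda_i(B)=\lambda(B)$.

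**Lemma 9.** *Let $B'$ be the child of $B$ defined by an output $o$ for $y_i$. Put $c_j=[o:y_j]$ for all $j$, and assume that $\mathbf F_B$ and $\mathbf F_{B'}$ are nonsingular.*

(a) *We have $\mu(B')=\mu(B)+\nu(c_i)$, $\ \lambda_i(B')=\lambda_i(B)+\nu(c_i)$, and $\lambda(B')\ge\lambda(B)$.*

(b) *Suppose that $y_i$ is critical in $B$, that $y_j$ is not, and that $c_i$ and $c_j$ are units. Then $y_j$ is critical in $B'$.*

*Proof.* The matrix $\mathbf F_{B'}$ arises from $\mathbf F_B$ by replacing column $i$ with the combination of all columns that has coefficients $c_1,\dots,c_\omega$. So $\det\mathbf F_{B'}=c_i\det\mathbf F_B$, and the rows of $\mathbf F_{B'}^{-1}$ are

$$
\rho_i'=\rho_i/c_i,\qquad \rho_j'=\rho_j-c_j\rho_i'\quad(j\ne i).
$$

This gives the two equalities in (a). The inequality holds because each old row is a $\mathbb D$-linear combination of the new rows.

In (b), each new row is also a $\mathbb D$-linear combination of the old rows, so $\lambda(B')=\lambda(B)$. Moreover $\nu(c_j\rho_i')=-\lambda(B)<\nu(\rho_j)$, and hence $\nu(\rho_j')=-\lambda(B)$. ∎

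*Proof of Theorem 5.* Use the faithful codes of Lemmas 6 and 7 for part (a), and those of Lemmas 6 and 8 for part (b). All cycles lie inside shuttles, so the steps from $h$ to $h'$ provide a fixed delay pattern. By induction on depth, wire $i$ of every bundle carries the $i$-th source stream delayed by its lag. The decoding delay is therefore $\delta$.

Now suppose that a causal $\mathbb D$-LNC has decoding delay $L-1$. Then every $\mathbf F_B$ is nonsingular, and Lemma 2(b) gives

$$
\lambda(B)\le L-1,\qquad \mu(B)\le\omega(L-1)\qquad\text{for every bundle }B. \tag{4}
$$

Let $\ell(B)$ be the sum of the lags in $B$. Call $B$ *good* if any two of its lags differ by at most one and $\lambda(B)\ge\ell(B)$. The root is good. By Lemma 9(a), a child of a good bundle through an output of cost 0 is good. By (4), every good bundle satisfies

$$
\ell(B)\le\omega\delta-1-\varepsilon, \tag{5}
$$

so its least lag is less than $\delta$.

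We claim that every good bundle $B$ of depth at most $2\omega L-2$ has a good child or grandchild with a larger value of $\mu$.

*Case 1: some critical wire $y$ has the least lag.* This case needs only that the depth of $B$ be less than $2\omega L$. A shuttle for $y$ is attached to $B$, and by Lemma 6 it has a lossy output. The child $B'$ defined by this output has $\mu(B')>\mu(B)$.

If the output has cost 0, then $B'$ is good. If it has cost 1, it replaces the critical wire $y$, so Lemma 9(a) gives

$$
\lambda(B')\ge\lambda(B)+1\ge\ell(B)+1=\ell(B').
$$

Since a least lag was raised by one, the lags still differ by at most one. So $B'$ is again good.

*Case 2: no critical wire has the least lag.* Let $p$ be a critical wire and $w$ a wire of least lag. Then $w$ is not critical.

There is a third wire $x$ of lag at most $\delta-\varepsilon$. For $\varepsilon=0$ any third wire will do. For $\varepsilon=1$, suppose that all wires other than $p$ and $w$ have lag $\delta$. At least one such wire exists, since $\omega\ge3$. So $w$ has lag $\delta-1$, and $p$, whose lag is not least, has lag $\delta$. Then $\ell(B)=\omega\delta-1$, contrary to (5).

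Consider the mixer attached to $(p,w,x)$. It has no output $o$ for $x$ with $\nu[o:x]\ge L$, because by Lemma 9(a) the resulting child would violate (4). By Lemma 7 or Lemma 8, it therefore has a lossy output of cost 0 or a leak.

A lossy output of cost 0 defines a good child with larger $\mu$. A leak defines a good child $B'$ with the same lags and the same $\mu$ as $B$. By Lemma 9(b), $w$ is critical in $B'$. So Case 1 applies to $B'$ and yields a good grandchild of $B$ with larger $\mu$. This proves the claim.

Starting from the root, the claim can be applied $\omega L$ times. It leads to a bundle with $\mu\ge\omega L$, which contradicts (4). ∎

By Theorem 4, the delay $\delta$ is optimal on both networks among all codes of Definition 1. Indeed, a code of delay $\delta-1$ would give a $\mathbb D$-LNC of delay $\omega(\delta-1)<L$. On the network of part (a), the best DVR-based delay is exactly $\omega\delta$.

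Varying the formula in the first mixer answers the third question of the introduction.

**Corollary 10.** *Fix $\omega\ge3$ and $\delta\ge1$. For networks with $\omega$ source channels, it is NP-hard to distinguish between the following two cases.*

(a) *Over every DVR, some causal LNC has decoding delay $\delta$.*

(b) *Over no DVR does a causal LNC have decoding delay less than $\omega\delta$.*

*Proof.* Satisfiability of monotone formulas is NP-complete [16, problem LO2]. Given such a formula $\Phi$, run Algorithm 1 with $\Phi$-mixers and $\varepsilon=0$. The depth is constant and each bundle has $O(|\Phi|)$ children, so the construction takes polynomial time. If $\Phi$ is unsatisfiable, Lemma 7 and the proof of Theorem 5 give (b).

Otherwise fix a satisfying assignment. For a true variable $j$, put $a_j=w$ and $o_j=b_j=p$. For a false one, put $a_j=x$, $b_j=a_j+p$ and $o_j=b_j-x$. Every output of the mixer can then be made equal to its wire. In each shuttle put $h'=y'+zh$ and $h=y+h'$, with outputs

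$$
(1-z)h'-y'=zy,\qquad (1-z)h-y=y'.
$$

This LNC is causal over every DVR. Each $\mathbf F_B$ is diagonal, and its diagonal entries are powers of $z$ with the lags as exponents. So (a) holds. ∎

For a prescribed delay pattern $\Pi$, the factor $\omega$ in Corollary 10 is attained by an efficient algorithm. For each receiver, compute by minimum-cost flow the least number of pairs of $\Pi$ on $\omega$ edge-disjoint paths, and let $c$ be the largest of these numbers. Consider the best delay of an LNC with pattern $\Pi$ over a DVR with finite residue field. By Lemma 3 and the proof of Theorem 4, it lies between $c/\omega$ and $c$. For fixed $\omega\ge3$, the reduction above, with the pattern of the shuttles, rules out a smaller approximation factor unless P = NP.

## 5 Summary

For a given DVR-based code, time-variant decoding does not reduce the decoding delay [1]. Time-variant encoding can reduce it by a factor approaching the rate $\omega$, even against the best choice of DVR.

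If a code with a fixed delay pattern has delay $\delta$, then delay $\omega\delta$ is attainable over every DVR whose residue field has more than $N$ elements. For $\omega\ge3$ and $\delta\ge1$, vector linear codes with two-bit symbols show that this bound is exact. Binary linear codes of period two come within one unit of it. Distinguishing delay $\delta$ from delay $\omega\delta$ among DVR-based codes is NP-hard for the same parameters.

Three points remain open. The exact bound for $\omega=2$ is not determined here. We do not know whether $\omega\delta-1$ in Theorem 5(b) can be raised to $\omega\delta$. Finally, the networks of Theorem 5 have exponentially many receivers, and it is open how close to the factor $\omega$ one can come with a bounded number of them. Example 1 gives $(\omega-1)/8$ with two.
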